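# Distributed Hypothesis Testing with Cooperation: Where Finite-Letter Formulas End

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor broadcasts one of $\mathsf W_1\ge2$ messages to two detectors, and Detector 1 passes one of $\mathsf W_2\ge2$ messages to Detector 2. Escamilla, Wigger and Zaidi found the error-exponents region of this system for two hypotheses. We determine how far such a characterization extends. Consider memoryless finite-alphabet sources with positive pmfs whose marginals at each detector differ between hypotheses. Their region has a finite-letter formula, with bounded auxiliary alphabets, for all source alphabets if and only if there are at most $\mathsf W_1+2\mathsf W_2-2$ hypotheses. The threshold is one lower under concurrent detection with $\mathsf W_1\ge3$. With one bit on each link, there is thus a formula for four hypotheses and none for five. From $\mathsf W_1+2\mathsf W_2-1$ hypotheses on, and for suitable fixed alphabets, every finite-letter lower or upper bound on the exponent of Detector 2 is loose by an unbounded factor. If zero probabilities are allowed, this exponent is uncomputable. With two one-bit sensors and concurrent detection, no finite-letter formula exists even for two hypotheses.

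## I. Introduction

Hypothesis testing under communication constraints was introduced by Ahlswede and Csiszár [2]. At positive rates the optimal exponent is known for special classes of sources, most recently for testing against dependence [7]. With a fixed number of messages and positive pmfs, much more is known. Han [3] found the exponent for one bit, and Shalaby and Papamarcou [4] treated zero-rate messages and composite hypotheses.

The works closest to this one are by Escamilla, Wigger and Zaidi. In [5], one sensor serves several non-cooperating detectors, and the fixed-alphabet region is found for any number of hypotheses. In [6] and [1], Detector 1 can also send a message to Detector 2. For two hypotheses, [1, Propositions 3–5 and Theorem 6] give the exact region. These results cover detectors that maximize their exponents under the same hypothesis (*coherent detection*) and under different ones (*concurrent detection*). Section I and Remark 3 of [1] indicate that the results carry over to more hypotheses.

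The converses in [1] and [5] have two steps. The first reduces any code to partitions of the sets of types. The second identifies the best partitions, which gives a formula. We show that the first step extends to any number $\mathsf H$ of hypotheses. For the regular sources of Definition 2, the second is possible exactly when $\mathsf H\le\mathsf H^*$, where

$$
\mathsf H^*=\begin{cases}2\mathsf W_2+\mathsf W_1-2&\text{under coherent detection,}\\ 2\mathsf W_2+\max\{\mathsf W_1-3,0\}&\text{under concurrent detection.}\end{cases}\tag{1}
$$

The obstruction comes from the cooperation link. Without it, each type at the sensor can be assigned a message on its own. With it, the message for one sensor type can force the cooperation message for a type at Detector 1, which in turn forces the message for another sensor type. We construct sources in which such chains are arbitrarily long and carry out a computation. In the simplest one, the exponent stays below $8$ nats when a parameter $s$ is the reciprocal of an integer. For every other $s\in(0,1)$ it becomes arbitrarily large as the noise in the source decreases.

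Earlier negative results concern other settings. Tsitsiklis and Athans [8] proved NP-hardness of one-shot decentralized detection. Agarwal [9] excluded a class of finite-letter formulas for channels with memory. Li [10] showed that first-order formulas *without* cardinality bounds can describe even uncomputable capacities, so such bounds are part of our definition.

We exclude formulas by Wilkie's o-minimality theorem [11]. O-minimality was recently applied to exact expressions for a channel capacity in [12]. Our chains are the implication paths of 2-satisfiability [13]. Imposing linear equations through one marginal of a three-way table follows De Loera and Onn [14], and storing a counter as a power of $1/2$ is a standard device for hybrid automata [16].

### A. Paper Organization

Section II defines the problem. Section III gives the formula for $\mathsf H\le\mathsf H^*$, and Section IV gives the impossibility results. Section V treats two sensors, and Section VI concludes. The longer proofs are in the appendices.

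### B. Notation

Logarithms are natural, and $[\mathsf W]=\{0,\dots,\mathsf W-1\}$. We write $\mathcal P(\mathcal X)$ for the set of pmfs on $\mathcal X$ and $\delta_x$ for a point mass. Distances between pmfs are in total variation. We repeatedly use the following fact, obtained by passing each coordinate through a maximal coupling.

**(F)** The marginals of a joint pmf can be changed to prescribed new ones while moving the joint pmf by at most the sum of the distances between old and new marginals.

## II. Formal Problem Statement

Let $\mathcal H$ be a set of $\mathsf H\ge2$ hypotheses. Under $h\in\mathcal H$, the triple $(X^n,Y_1^n,Y_2^n)$ is i.i.d. with pmf $P^h$ on a finite set $\mathcal X\times\mathcal Y_1\times\mathcal Y_2$. The three marginals of $P^h$ are $\pi_h,\rho_h,\sigma_h$. We call $\mathbf P=(P^h)_{h\in\mathcal H}$ the *source*.

Fix $\mathsf W_1,\mathsf W_2\ge2$. The messages and decisions are

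$$
M_1=\phi_{1,n}(X^n)\in[\mathsf W_1],\qquad M_2=\phi_{2,n}(M_1,Y_1^n)\in[\mathsf W_2],
$$
$$
\hat h_1=\psi_{1,n}(M_1,Y_1^n)\in\mathcal H,\qquad \hat h_2=\psi_{2,n}(M_1,M_2,Y_2^n)\in\mathcal H.
$$

Detector $k$ maximizes its exponent under a given hypothesis $i_k$. Detection is coherent if $i_1=i_2$ and concurrent otherwise. Let $\beta_{k,n}=\Pr[\hat h_k\ne i_k\mid i_k]$. This is the system of [1] with the multi-hypothesis criterion of [5].

**Definition 1 (Error-Exponents Region).** A nonnegative pair $(\theta_1,\theta_2)$ is achievable if some sequence of codes satisfies, for $k=1,2$,

$$
\Pr[\hat h_k\neq h\mid h]\to0\ \text{ for all }h,\qquad \liminf_{n\to\infty}-\tfrac1n\log\beta_{k,n}\ge\theta_k .
$$

The closure of the set of achievable pairs is $\mathcal E_0(\mathsf W_1,\mathsf W_2)$, or $\mathcal E_0$ for short. We put $\theta_2^*=\sup\{\theta_2:(0,\theta_2)\in\mathcal E_0\}$.

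**Definition 2 (Regular Sources).** A source is *regular* if every $P^h$ is positive, the $\rho_h$ are pairwise distinct, and the $\sigma_h$ are pairwise distinct.

**Definition 3 (Finite-Letter Formula).** A subset of a Euclidean space is *definable* if it is described by a finite formula built from real constants, $+$, $\cdot$, $<$, $\exp$, Boolean connectives, and quantifiers over real variables. A function is definable if its graph is.

Fix the source alphabets, $\mathcal H$, $i_1$, $i_2$, $\mathsf W_1$ and $\mathsf W_2$. The region has a *finite-letter formula* if the set of all $(\mathbf P,\theta_1,\theta_2)$ with $\mathbf P$ regular and $(\theta_1,\theta_2)\in\mathcal E_0$ is definable.

**Remark 1.** Definition 3 admits entropies, divergences, closures, convex hulls, and any finite nesting of optimizations over auxiliary variables of bounded cardinality. It also admits expressions in any fixed number of source letters. The formula and the cardinality bounds may depend arbitrarily on the alphabets. The fixed-alphabet characterizations in [1] and [5] are of this kind.

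We use Wilkie's theorem [11] in the following form.

**(W)** Every definable subset of $\mathbb R$ is a finite union of points and intervals.

## III. Results for Few Hypotheses

### A. A Description by Labelings

A *labeling* is a pair of arbitrary maps

$$
f:\mathcal P(\mathcal X)\to[\mathsf W_1],\qquad g:[\mathsf W_1]\times\mathcal P(\mathcal Y_1)\to[\mathsf W_2].
$$

It assigns to hypothesis $h$ the messages $m_h=f(\pi_h)$ and $\ell_h=g(m_h,\rho_h)$.

A labeling defines the following scheme. Each terminal computes the type of its sequence. If the type is within $n^{-1/3}$ of the terminal's marginal under some hypothesis, it is replaced by that marginal. Call the results $\hat\pi,\hat\rho,\hat\sigma$.

*Sensor:* It sends $M_1=f(\hat\pi)$.

*Detector 1:* It sends $M_2=g(M_1,\hat\rho)$. It declares $h$ if $(M_1,\hat\rho)=(m_h,\rho_h)$, and $i_1$ if there is no such $h$.

*Detector 2:* It declares $h$ if $(M_1,M_2,\hat\sigma)=(m_h,\ell_h,\sigma_h)$, and $i_2$ if there is no such $h$.

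Define

$$
D_1(\pi,\rho)=\min_Q D\big(Q\,\|\,P^{i_1}_{XY_1}\big),\qquad D_2(\pi,\rho,\sigma)=\min_Q D\big(Q\,\|\,P^{i_2}\big),
$$

where $Q$ ranges over the pmfs with the listed marginals. The next statement adapts the first step of the arguments in [1], [4], [5].

**Proposition 1 (Labelings Are Optimal).** For a regular source, a nonnegative pair $(\theta_1,\theta_2)$ lies in $\mathcal E_0$ if and only if some labeling satisfies

$$
D_1(\pi,\rho_h)\ge\theta_1\quad\text{whenever }h\ne i_1,\ f(\pi)=m_h,\tag{2}
$$
$$
D_2(\pi,\rho,\sigma_h)\ge\theta_2\quad\text{whenever }h\ne i_2,\ f(\pi)=m_h,\ g(m_h,\rho)=\ell_h.\tag{3}
$$

*Proof:* Under $h$, we have $(\hat\pi,\hat\rho,\hat\sigma)=(\pi_h,\rho_h,\sigma_h)$ with probability tending to one, so all error probabilities vanish. If Detector 2 does not declare $i_2$, then $D_2(\hat\pi,\hat\rho,\hat\sigma)\ge\theta_2$ by (3). By (F) and uniform continuity, the joint type $Q$ then has $D(Q\|P^{i_2})\ge\theta_2-o(1)$. Summing over the polynomially many types gives the exponent $\theta_2$. Detector 1 is treated in the same way. The converse is proved in Appendix A. ∎

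Proposition 1 quantifies over maps on a continuum, so it is not yet a finite-letter formula.

### B. A Formula for $\mathsf H\le\mathsf H^*$

An *assignment* consists of values $m_h\in[\mathsf W_1]$ for all $h$ and $\ell_h\in[\mathsf W_2]$ for $h\ne i_2$, with $m_h=m_{h'}$ whenever $\pi_h=\pi_{h'}$. There are finitely many assignments. Given one, let

$$
\mathcal H_{m\ell}=\{h\ne i_2:(m_h,\ell_h)=(m,\ell)\}.
$$

Call the message $m$ *full* if $\mathcal H_{m\ell}\neq\emptyset$ for every $\ell$. Let $\mathcal A_m$ be the set of all $\pi$ such that

- $D_1(\pi,\rho_h)\ge\theta_1$ for all $h\ne i_1$ with $m_h=m$, and
- $D_2(\pi,\rho_{h'},\sigma_h)\ge\theta_2$ for all $\ell$ and all $h,h'\in\mathcal H_{m\ell}$.

Finally, put

$$
\mathcal R=\mathcal P(\mathcal X)\setminus\bigcup_{m\text{ not full}}\mathcal A_m,\qquad \mathcal G_m=\mathcal R\cup\{\pi_h:m_h=m\}.
$$

**Theorem 2 (Few Hypotheses).** Let $\mathsf H\le\mathsf H^*$ and let the source be regular. Then $\mathcal E_0$ is the set of nonnegative pairs $(\theta_1,\theta_2)$ for which some assignment satisfies:

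1. $\pi_h\in\mathcal A_{m_h}$ for all $h$, and the sets $\mathcal A_m$ cover $\mathcal P(\mathcal X)$;
2. for every full $m$,
$$
\theta_2\le\min_{\rho}\ \max_{\ell}\ \min_{h\in\mathcal H_{m\ell}}\ \inf_{\pi\in\mathcal G_m}D_2(\pi,\rho,\sigma_h).\tag{4}
$$

This is a finite-letter formula.

*Proof:* We first show that if $\mathcal R\ne\emptyset$, then at most one message is full. Suppose that $\mathcal R\ne\emptyset$ and that two messages are full. These two use at least $2\mathsf W_2$ hypotheses other than $i_2$. Each of the other $\mathsf W_1-2$ messages is either full or has $\mathcal A_m\ne\mathcal P(\mathcal X)$. It therefore uses a further hypothesis, which under coherent detection can be chosen different from $i_2$. Counting gives $\mathsf H>\mathsf H^*$, a contradiction.

For necessity, take a labeling that satisfies (2) and (3). Then $f^{-1}(m)\subseteq\mathcal A_m$, which gives condition 1. Every $\pi\in\mathcal R$ must receive a full message. By the first paragraph, $\mathcal G_m\subseteq f^{-1}(m)$ for each full $m$. Choosing $\ell=g(m,\rho)$ gives (4).

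For sufficiency, set $f(\pi_h)=m_h$. Give every other $\pi$ a message $m$ with $\pi\in\mathcal A_m$, choosing one that is not full when possible. Then $f^{-1}(m)\subseteq\mathcal A_m$ for all $m$, and $f^{-1}(m)\subseteq\mathcal G_m$ for full $m$.

Set $g(m_h,\rho_h)=\ell_h$ for $h\ne i_2$. At any other pair $(m,\rho)$, choose an $\ell$ with $\mathcal H_{m\ell}=\emptyset$ if $m$ is not full, and a maximizer in (4) if it is. The definition of $\mathcal A_m$ gives (2), and it gives (3) at the prescribed pairs. At the other pairs, (3) is either void or follows from (4). ∎

## IV. Results for Many Hypotheses

### A. Sources That Simulate a Transition System

A *transition system* consists of finite sets $\Omega$ and $\mathcal Z$, distinct elements $c_0,c_1\in\Omega$, two sets $E_0,E_1\subseteq\Omega\times\Omega\times\mathcal Z$, and a pmf $\tau$ on $\mathcal Z$. For $\omega,\nu\in\mathcal P(\Omega)$, write $\omega\to_e\nu$ if some pmf supported on $E_e$ has marginals $(\omega,\nu,\tau)$.

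A *run* is a sequence of such steps, of either kind, that starts at $\delta_{c_0}$. The system *accepts* if some run reaches $\delta_{c_1}$. It *rejects* if no run does and the lengths of all runs are bounded.

Assume $\mathsf H\ge\mathsf W_1+2\mathsf W_2-1$. We turn a transition system into a source.

*Hypotheses:* These are $*=i_2$, the pairs $ab$ with $a\in\{0,1\}$ and $b\in[\mathsf W_2]$, and the integers $j\in\{2,\dots,\mathsf W_1-1\}$. Any remaining hypotheses are called idle.

*Alphabets:* The set $\mathcal X$ consists of two copies $\{c^A\}$ and $\{c^B\}$ of $\Omega$, and symbols $u_2,\dots,u_{\mathsf W_1-1}$. Put $u_0=c_0^A$ and $u_1=c_1^A$. The set $\mathcal Y_1$ consists of two copies $\{c^0\}$ and $\{c^1\}$ of $\Omega$, and a symbol $v_h$ for each $h\ne*$. Let $\mathcal Y_2=(\mathcal H\setminus\{*\})\times\mathcal Z$. The copies of a pmf $\omega$ are written $\omega^A,\omega^B,\omega^0,\omega^1$.

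*Support:* For $h\ne*$, the set $S_h\subseteq\mathcal X\times\mathcal Y_1\times\mathcal Z$ consists of the triples in all rows of the table that apply to $h$. Here $a,e\in\{0,1\}$, and variables without a stated restriction range freely. For idle $h$, the set $S_h$ is empty.

| $h$ | Triples in $S_h$ |
|---|---|
| $0e$ | $(c^A,\tilde c^{\,e},z)$ with $(c,\tilde c,z)\in E_e$, and all $(c^B,c^{1-e},z)$ |
| $10$ | $(c^B,c^0,z)$ |
| $11$ | $(c^A,c^0,z)$ |
| $a0$ | $(u_{1-a},v_{a0},z)$ and $(u_a,v_{a1},z)$ |
| $ab$ with $b\ge2$ | $(u_a,y,z)$ with $y\ne v_{ab}$ |
| $j$ | $(x,v_j,z)$ with $x\ne u_j$ |

Let $S=\{(x,y,(h,z)):(x,y,z)\in S_h\}$. The first three rows encode the transitions. The last three force the hypotheses to occupy the available messages.

*Laws:* Let $P_0^*$ be uniform on $S$. Under $P_0^h$ with $h\ne*$, let $Y_1=v_h$ and $Y_2=(h,Z)$ with $Z\sim\tau$. Let $X$ equal $u_a$ if $h=ab$, $u_j$ if $h=j$, and $u_0$ if $h$ is idle. With $U$ uniform on the whole product alphabet, define the source $\mathbf P_\epsilon$ by

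$$
P_\epsilon^h=(1-\epsilon)P_0^h+\epsilon U,\qquad 0\le\epsilon\le\tfrac12 .\tag{5}
$$

It is regular for $\epsilon>0$. Put $N=|\mathcal X||\mathcal Y_1||\mathcal Y_2|$ and $C=\log N+2$.

**Proposition 3 (Simulation).** For any choice of $i_1$:

1. If the system accepts, then $\theta_2^*(\mathbf P_\epsilon)\le C$ for all $\epsilon\in[0,\frac12]$.
2. If it rejects, then $\theta_2^*(\mathbf P_0)=\infty$. Moreover, there is a $\lambda>0$ such that $\theta_2^*(\mathbf P_\epsilon)\ge\lambda\log(1/\epsilon)-C$ for all sufficiently small $\epsilon>0$.

*Proof:* See Appendix B. ∎

### B. Nonexistence of Finite-Letter Formulas

**Example 1.** Take $\Omega=\mathcal Z=\{0,1\}$, $c_0=0$, $c_1=1$, $\tau=\mathrm{Bern}(s)$ with $0<s<1$, and

$$
E_0=E_1=\{(0,0,0),(1,1,0),(0,1,1)\}.
$$

The only step from $\mathrm{Bern}(p)$ leads to $\mathrm{Bern}(p+s)$, and there is none if $p+s>1$. The system therefore accepts if $1/s$ is an integer and rejects otherwise.

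The resulting sources $\mathbf P_{s,\epsilon}$ have fixed alphabets, and their probabilities are polynomials in $(s,\epsilon)$. By Proposition 3,

$$
\sup_{\epsilon}\theta_2^*(\mathbf P_{s,\epsilon})\le C\ \text{ if }1/s\in\mathbb N,\qquad \lim_{\epsilon\downarrow0}\theta_2^*(\mathbf P_{s,\epsilon})=\infty\ \text{ otherwise.}\tag{6}
$$

For $\mathsf W_1=\mathsf W_2=2$ and $\mathsf H=5$, the alphabets have sizes $4$, $8$ and $8$, and $C<8$.

**Theorem 4 (Exact Threshold).** Fix $\mathsf W_1,\mathsf W_2\ge2$, the number $\mathsf H$, and coherent or concurrent detection. The region has a finite-letter formula for every choice of source alphabets if and only if $\mathsf H\le\mathsf H^*$.

*Proof:* Theorem 2 gives the formula for $\mathsf H\le\mathsf H^*$. Let $\mathsf H\ge\mathsf W_1+2\mathsf W_2-1$. A formula on the alphabets of Example 1 would make the set

$$
\{s\in(0,1):\theta_2^*(\mathbf P_{s,\epsilon})\le C\text{ for all }\epsilon\in(0,\tfrac12]\}
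$$

definable. By (6), this set is $\{\frac12,\frac13,\frac14,\dots\}$, which contradicts (W).

One case remains: concurrent detection with $\mathsf W_1\ge3$ and $\mathsf H=\mathsf W_1+2\mathsf W_2-2$. It is proved in Appendix C. ∎

The same example rules out approximate formulas.

**Theorem 5 (All Finite-Letter Bounds Are Loose).** Let $\mathsf H\ge\mathsf W_1+2\mathsf W_2-1$. Let $F$ be a definable real function on the regular sources with the alphabets of Example 1.

1. If $F\le\theta_2^*$ everywhere, then $F\le C$ and $\theta_2^*\to\infty$ along some sequence of regular sources.
2. If $F\ge\theta_2^*$ everywhere, then $\theta_2^*\le C$ and $F\to\infty$ along some sequence of regular sources.

*Proof:* In the first case, consider the definable set of those $s$ with $F(\mathbf P_{s,\epsilon})\le C$ for all $\epsilon\in(0,\frac12]$. It contains $\frac12,\frac13,\dots$, so by (W) it contains an interval. Choose $s$ in this interval with $1/s\notin\mathbb N$, and let $\epsilon\downarrow0$.

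In the second case, consider the definable set of those $s$ for which $F(\mathbf P_{s,\epsilon})$ does not tend to infinity as $\epsilon\downarrow0$. It is contained in $\{\frac12,\frac13,\dots\}$, so by (W) it is finite. Choose $s=1/k$ outside it, and let $\epsilon\downarrow0$. ∎

**Remark 2 (The Role of Cooperation).** The proof of Proposition 1 also applies without cooperation, that is, with $\mathsf W_2=1$. Once the $m_h$ are fixed, conditions (2) and (3) then constrain each value $f(\pi)$ separately, so a formula exists for every $\mathsf H$, as in [5]. For five hypotheses and $\mathsf W_1=2$, there is consequently a formula for every $\mathsf W_2$ except $\mathsf W_2=2$.

### C. Uncomputability

**Theorem 6 (Sources with Zero Probabilities).** Let $\mathsf H\ge\mathsf W_1+2\mathsf W_2-1$. There are fixed source alphabets and a constant $C$ with the following property. No algorithm halts on every rational source on these alphabets, zero probabilities allowed, and distinguishes $\theta_2^*\le C$ from $\theta_2^*=\infty$.

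It is also undecidable, given such a source whose perturbations (5) are regular, whether their exponents $\theta_2^*$ stay bounded as $\epsilon\downarrow0$.

*Proof:* See Appendix D. ∎

## V. Two Sensors and Two Hypotheses

Another natural extension of [1, Theorem 6] keeps two hypotheses and adds a sensor. The sensors observe $X^n$ and $X'^n$, and each broadcasts one bit that depends only on its own sequence. Both detectors observe the same $Y^n$, so a cooperation link would be useless. Detection is concurrent, with $\mathcal H=\{0,1\}$, $i_1=0$ and $i_2=1$. Definitions 1–3 apply, with $\pi_h,\rho_h,\sigma_h$ now the marginals of $X,X',Y$.

**Theorem 7 (Two One-Bit Sensors).** For $|\mathcal X|=2$, $|\mathcal X'|=4$ and $|\mathcal Y|=3$, the exponents region of this system has no finite-letter formula.

*Proof:* See Appendix E. ∎

## VI. Summary and Conclusion

For regular sources, the fixed-alphabet characterization of [1] extends to $\mathsf H^*$ hypotheses and no further. Under concurrent detection, it does not extend to two one-bit sensors either. Both failures come from arbitrarily long chains of constraints between the partitions used by two terminals.

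These results concern formulas that hold for all regular sources on given alphabets. We do not know whether the region of a single regular source can fail to be definable. We also do not know whether exact membership in $\mathcal E_0$ is decidable for regular sources, since Theorem 6 uses either zero probabilities or the limit $\epsilon\downarrow0$.

## Appendix A: Converse to Proposition 1

We use the following bound, which is the argument of [4, Theorem 3] applied to three sets.

**Lemma 8.** Let $P^{i_2}$ be positive and let $\gamma>0$ be fixed. Suppose that $A_n,B_n,G_n$ have probability at least $\gamma$ under $\pi^{\otimes n},\rho^{\otimes n},\sigma^{\otimes n}$, respectively. Then

$$
(P^{i_2})^{\otimes n}(A_n\times B_n\times G_n)\ge e^{-nD_2(\pi,\rho,\sigma)-o(n)}.
$$

*Proof:* Let $Q$ attain $D_2(\pi,\rho,\sigma)$. By the blowing-up lemma [17], the Hamming neighborhoods of radius $n^{2/3}$ of the three sets have probabilities tending to one. Their product $T_n$ therefore has $Q^{\otimes n}(T_n)\to1$. Data processing gives

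$$
nD_2(\pi,\rho,\sigma)\ge -Q^{\otimes n}(T_n)\log (P^{i_2})^{\otimes n}(T_n)-\log2 .
$$

Every point of $T_n$ differs from a point of $A_n\times B_n\times G_n$ in at most $3n^{2/3}$ positions. Since $P^{i_2}$ is positive, the probabilities of the two sets differ by a factor $e^{o(n)}$. ∎

Take codes that achieve $(\theta_1,\theta_2)$, and put $\gamma=1/(2\mathsf W_1\mathsf W_2)$. Let $f_n(\pi)$ be a most likely value of $\phi_{1,n}$ under $\pi^{\otimes n}$. Let $g_n(m,\rho)$ be a most likely value of $\phi_{2,n}(m,\cdot)$ under $\rho^{\otimes n}$, except at the pairs $(f_n(\pi_h),\rho_h)$. At such a pair, choose a value $\ell$ with

$$
\Pr[M_1=f_n(\pi_h),\,M_2=\ell\mid h]\ge2\gamma .
$$

These choices do not conflict, because the $\rho_h$ are distinct. For all $\pi,m,\rho$ we obtain

$$
\pi^{\otimes n}[\phi_{1,n}=f_n(\pi)]\ge\gamma,\qquad\rho^{\otimes n}[\phi_{2,n}(m,\cdot)=g_n(m,\rho)]\ge\gamma.\tag{7}
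$$

The error probabilities vanish. Hence, for large $n$, with $m=f_n(\pi_h)$ and $\ell=g_n(m,\rho_h)$,

$$
\rho_h^{\otimes n}[\psi_{1,n}(m,\cdot)=h]\ge\gamma,\qquad\sigma_h^{\otimes n}[\psi_{2,n}(m,\ell,\cdot)=h]\ge\gamma.\tag{8}
$$

By Tychonoff's theorem, the sequence $(f_n,g_n)$ has a cluster point $(f,g)$. On any finite set of arguments, $(f,g)$ agrees with $(f_n,g_n)$ for infinitely many $n$.

Let $h,\pi,\rho$ satisfy the premise of (3) for $(f,g)$. Take those $n$ with agreement at $\pi$, $\pi_h$, $(m_h,\rho)$ and $(m_h,\rho_h)$. Detector 2 declares $h\ne i_2$ on the product of the two sets in (7) and the second set in (8). Lemma 8 gives $\theta_2\le D_2(\pi,\rho,\sigma_h)$. Condition (2) follows in the same way from the first sets in (7) and (8).

Finally, let pairs that admit labelings converge to a limit. Any cluster point of these labelings satisfies (2) and (3) for the limit. The converse thus holds on the closure $\mathcal E_0$. ∎

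## Appendix B: Proof of Proposition 3

Let $\kappa(\pi,\rho,\sigma)$ be the least mass that a pmf with these marginals can put outside $S$. By (F), it is $1$-Lipschitz in each argument. For $h\ne*$, let $\kappa_h(\pi,\rho)$ be its value when $\sigma$ is the law of $(h,Z)$ with $Z\sim\tau$. Thus $\kappa_h(\pi,\rho)=0$ if and only if some pmf on $S_h$ has marginals $(\pi,\rho,\tau)$.

Let $\epsilon>0$ and $L=\log(1/\epsilon)$. The pmf $P_\epsilon^*$ lies in $[1/N,1]$ on $S$ and equals $\epsilon/N$ outside $S$. Entropies lie in $[0,\log N]$, so every $Q$ satisfies

$$
|D(Q\|P^*_\epsilon)-L\,Q(S^c)|\le\log N.
$$

Since $3\epsilon L<2$, it follows that

$$
|D_2(\pi',\rho',\sigma_h)-L\kappa_h(\pi,\rho)|\le C\tag{9}
$$

whenever $\pi'$ and $\rho'$ are within $\epsilon$ of $\pi$ and $\rho$, respectively.

### A. Accepting Systems

Let $\epsilon>0$, and suppose that a labeling satisfies (3) with $\theta_2>C$. By (9), it obeys the following rule.

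**(R)** If $\kappa_h(\pi,\rho)=0$ and $\pi',\rho'$ are within $\epsilon$ of $\pi,\rho$, then $f(\pi')=m_h$ and $g(m_h,\rho')=\ell_h$ cannot both hold.

*Step 1: Sensor messages.* Apply (R) with $h=j$ and $\rho'=\rho_j$. It shows that $f(\pi)\ne m_j$ whenever $\pi(u_j)\le\epsilon$. Hence $m_2,\dots,m_{\mathsf W_1-1}$ are distinct, and only two messages remain for the pmfs $\pi_{ab}$, $\omega^A$ and $\omega^B$.

The marginal $\pi_{ab}$ does not depend on $b$. The triples $(u_1,v_{00},z)\in S_{00}$ give $m_{10}\ne m_{00}$. We can thus rename the messages so that $m_{ab}=a$. The triples $(u_{1-a},v_{a0},z)\in S_{a0}$ then give

$$
f(\delta_{u_0})=0,\qquad f(\delta_{u_1})=1.\tag{10}
$$

*Step 2: Cooperation messages.* Fix $a\in\{0,1\}$. For $b\ge2$, apply (R) with $h=ab$ and $\pi'=\pi_{ab}$. It shows that $g(a,\rho)\ne\ell_{ab}$ whenever $\rho(v_{ab})\le\epsilon$. These $\mathsf W_2-2$ messages are therefore distinct, and only two remain for $\rho_{a0}$, $\rho_{a1}$, $\omega^0$ and $\omega^1$.

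The triples $(u_a,v_{a1},z)\in S_{a0}$ give $\ell_{a1}\ne\ell_{a0}$. Rename the values of $g(a,\cdot)$ so that $\ell_{ab}=b$.

*Step 3: Propagation.* Let $\omega\to_e\nu$. Apply (R) to $S_{0e}$, $S_{0,1-e}$, $S_{10}$ and $S_{11}$, in this order:

$$
f(\omega^A)=0\ \Rightarrow\ g(0,\nu^e)=1-e\ \Rightarrow\ f(\nu^B)=1\ \Rightarrow\ g(1,\nu^0)=1\ \Rightarrow\ f(\nu^A)=0 .
$$

Along an accepting run this yields $f(\delta_{u_1})=0$, contrary to (10). Proposition 1 gives $\theta_2^*\le C$.

*The case $\epsilon=0$.* Suppose that a sequence of codes achieves $\theta_2>C$. Each sequence in $S^n$ has probability at least $N^{-n}$ under $*$. So, for large $n$, Detector 2 declares $*$ on all of $S^n$.

Under $h\ne*$, the messages are deterministic. Call them $m_h,\ell_h$. Let $G$ be the set of those $z^n$ for which, for every $h\ne*$, Detector 2 declares $h$ on input $(m_h,\ell_h,((h,z_t))_{t\le n})$. Then $\tau^{\otimes n}(G)\to1$.

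Rule (R) now has an exact counterpart for sequences. If $z^n\in G$ and $(x_t,y_t,z_t)\in S_h$ for all $t$, then $\phi_{1,n}(x^n)=m_h$ and $\phi_{2,n}(m_h,y^n)=\ell_h$ cannot both hold.

Glue the couplings of an accepting run of length $T$ along their common marginals. This gives random variables $\xi_0=c_0,\xi_1,\dots,\xi_T=c_1$ and $Z_i\sim\tau$ with $(\xi_{i-1},\xi_i,Z_i)\in E_{e_i}$. Take $n$ independent copies. For large $n$, the union bound gives a realization with $Z_i^n\in G$ for all $i$.

Steps 1–3 now apply with $\phi_{1,n},\phi_{2,n}$ in place of $f,g$. Constant sequences replace the point masses, and the sequences $\xi_i^n$ replace the pmfs of the run. Use $Z_i^n$ for the $i$th transition, and any element of $G$ where $z$ ranges freely. The same contradiction follows.

### B. Rejecting Systems

*A trapping set.* We first find an open set $V\subseteq\mathcal P(\Omega)$ with

$$
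\delta_{c_0}\in V,\qquad\delta_{c_1}\notin\overline V,\qquad \omega\in\overline V\text{ and }\omega\to_e\nu\ \Rightarrow\ \nu\in V.\tag{11}
$$

The transition relation is compact. Hence so is the set $R_t$ of pmfs reached after exactly $t$ steps, and $R_{T+1}=\emptyset$ for some $T$.

Put $V_{T+1}=\emptyset$ and proceed backwards. The pmfs other than $\delta_{c_1}$ whose successors all lie in $V_{t+1}$ form an open set containing $R_t$. Choose an open $V_t\supseteq R_t$ whose closure lies in this set. Then $V=V_0\cup\dots\cup V_T$ satisfies (11).

*Conflicts.* Define the compact set

$$
K=\{\omega^A:\omega\in\overline V\}\cup\{\omega^B:\omega\notin V\}.
$$

It contains $\delta_{u_0}$ and not $\delta_{u_1}$. Call $(\pi,\pi')$ an *$a$-conflict* if $\kappa_{a0}(\pi,\rho)=\kappa_{a1}(\pi',\rho)=0$ for some $\rho$. The $a$-conflicts form a compact set. No symbol $v_h$ occurs in $S_{a1}$, so such a $\rho$ gives these symbols no mass. Only the first three rows of the table therefore matter.

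A $1$-conflict has the form $(\nu^B,\nu^A)$, and one of these two pmfs lies in $K$.

There is no $0$-conflict in $K\times K$. Indeed, a pmf $\pi\in K$ lives on a single copy of $\Omega$. If $\pi=\omega^A$, then $\rho=\nu^0$ with $\omega\to_0\nu$, and $\pi'=\nu^B$. If $\pi=\nu^B$, then $\rho=\nu^1$ and $\pi'=\omega^A$ with $\omega\to_1\nu$. In both cases, membership in $K\times K$ means $\omega\in\overline V$ and $\nu\notin V$, contrary to (11).

For $\eta>0$, let

$$
\Gamma_0=\{\pi:\operatorname{dist}(\pi,K)\le\eta\},\qquad\Gamma_1=\{\pi:\operatorname{dist}(\pi,K)\ge\eta\}.
$$

By compactness, we can fix $\eta<\operatorname{dist}(\delta_{u_1},K)$ so small that $\Gamma_a\times\Gamma_a$ contains no $a$-conflict, for $a=0,1$.

*The labeling.* Put $k_{ab}(\rho)=\min_{\pi\in\Gamma_a}\kappa_{ab}(\pi,\rho)$. These functions are continuous, and $\max\{k_{a0},k_{a1}\}$ is positive everywhere.

We also have $k_{ab}(\delta_{v_{ab}})>0$. For $b\ge1$, the symbol $v_{ab}$ does not occur in $S_{ab}$. For $b=0$, it occurs only with $u_{1-a}$, and $\delta_{u_{1-a}}\notin\Gamma_a$. Hence there is a $\lambda\in(0,1]$ with

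$$
\max\{k_{a0}(\rho),k_{a1}(\rho)\}\ge\lambda,\qquad k_{ab}(\delta_{v_{ab}})\ge\lambda\qquad\text{for all }a,b,\rho .
$$

Set $f(\pi_j)=j$ for $2\le j<\mathsf W_1$. Give every other $\pi$ the label $0$ if it lies in $\Gamma_0$, and the label $1$ otherwise. Set $g(a,\rho_{ab})=b$. For every other $\rho$, let $g(a,\rho)$ be a $b\in\{0,1\}$ that maximizes $k_{ab}(\rho)$. Set $g(j,\cdot)=0$.

For all sufficiently small $\epsilon\ge0$, we have $(m_{ab},\ell_{ab})=(a,b)$. Whenever $h,\pi,\rho$ satisfy the premise of (3), there are pmfs within $\epsilon$ of $\pi$ and $\rho$ at which $\kappa_h\ge\lambda$:

- for $h=ab$, this follows from the choice of $\lambda$;
- for $h=j$, we have $\pi=\pi_j$ and $\kappa_j(\delta_{u_j},\cdot)=1$;
- for idle $h$, we have $\kappa_h=1$.

For $\epsilon>0$, Proposition 1 and (9) give $\theta_2^*\ge\lambda L-C$.

*The case $\epsilon=0$.* Apply $f$ and $g$ to the exact types. Detector 1 declares $h$ if $Y_1^n$ is constantly $v_h$, and $*$ otherwise. Detector 2 declares $h\ne*$ if it receives $(m_h,\ell_h)$ and its type is at distance less than $\lambda/2$ from $\sigma_h$. Otherwise it declares $*$. All error probabilities of Detector 1 vanish, and so do those of Detector 2 under $h\ne*$.

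If Detector 2 declares $h\ne*$, then $\kappa\ge\lambda/2$ at the three observed types. Under $*$, the joint type is supported on $S$, so $\kappa=0$ there. Thus $\beta_{2,n}=0$. ∎

## Appendix C: The Remaining Case of Theorem 4

Let detection be concurrent, $\mathsf W_1\ge3$ and $\mathsf H=\mathsf W_1+2\mathsf W_2-2$. The construction is now one hypothesis short. We use the exponent of Detector 1 to make hypothesis $*$ occupy the free message.

Start from Example 1 with $\mathsf H+1$ hypotheses, and put $J=\mathsf W_1-1$. Replace $S_J$ by $\{(u_J,v_J,z):z\in\mathcal Z\}$. Then delete hypothesis $J$, keeping the alphabets and the modified set $S$. Take $i_1=00$, and define

$$
\mathcal B=\{v_h:h\in\mathcal H\setminus\{*,00\}\},\qquad w(x,y)=\mathbf 1\{x=u_J\}+\mathbf 1\{y\in\mathcal B\}.
$$

For all $h\ne*$, replace $U$ in (5) by the pmf proportional to $e^{-L^2w(x,y)}$, where $L=\log(1/\epsilon)$. The sources are definable in $(s,\epsilon)$ and regular for small $\epsilon>0$. Estimate (9) still holds, and $\pi_{ab}$ still does not depend on $b$.

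Since $w(u_0,v_{00})=0$, we have $-\log P^{00}_{XY_1}=L^2w+O(L)$. Hence, uniformly in $\pi$ and $\rho$,

$$
D_1(\pi,\rho)=L^2\big(\pi(u_J)+\rho(\mathcal B)\big)+O(L).
$$

Let $p=P_0^*(X=u_J)>0$ and $q=P_0^*(Y_1\in\mathcal B)<1$. Neither depends on $s$. Fix $t$ with $q<t<\min\{1,p+q\}$, and put $\theta_1=tL^2$. For small $\epsilon$, the inequality in (2) behaves as follows:

- for $h\notin\{*,00\}$, it holds for every $\pi$, since $\rho_h(\mathcal B)\ge1-\epsilon$;
- for $h=*$, it holds at $\pi=\pi_*$;
- for $h=*$, it fails at every $\pi$ with $\pi(u_J)\le\epsilon$.

If $1/s\in\mathbb N$, the last property lets $m_*$ take the place of $m_J$ in Step 1 of Appendix B. Steps 1–3 show that $(tL^2,C+1)\notin\mathcal E_0$ for small $\epsilon$.

If $1/s\notin\mathbb N$, use the labeling of Appendix B, with the label $J$ given to $\pi_*$ alone. The first two properties give (2). Thus $(tL^2,C+1)\in\mathcal E_0$ for small $\epsilon$.

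A finite-letter formula would again make $\{\frac12,\frac13,\dots\}$ definable, contrary to (W). ∎

## Appendix D: Proof of Theorem 6

A counter machine has finitely many counters with values in the nonnegative integers. An instruction increments a counter, or halts, or branches on whether a counter is zero and decrements it if it is not. Such machines compute all partial recursive functions of an input placed in the first counter [15].

Fix a machine that accepts $k$ when the $k$th program outputs $0$ on input $k$, and rejects $k$ when it outputs $1$. No always-halting program outputs $1$ on all accepted inputs, $0$ on all rejected inputs, and a bit on all others. Such a program would err on its own index.

We construct transition systems that accept or reject whenever the machine does, and in which only $\tau$ depends on $k$. Both claims then follow from Proposition 3.

*Configurations.* Use an even number $d\ge4$ of registers $r_1,\dots,r_d\in[0,1]$. There is one for each counter, and at least two more for scratch work. A counter with value $x$ is stored as $2^{-x}$. With $\mathcal Q$ a finite set of program lines, let

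$$
\Omega=\{c_0,c_1\}\cup\big(\mathcal Q\times\{1,\dots,d\}\times\{0,1\}\big).
$$

The configuration $(q,r)$ is the pmf with mass $r_i/d$ at $(q,i,1)$ and $(1-r_i)/d$ at $(q,i,0)$. Let $\mathcal Z=\{0,1,2\}$ and

$$
\tau=\Big(\tfrac12,\ \tfrac12-\tfrac{2^{-k}}d,\ \tfrac{2^{-k}}d\Big).
$$

*Elementary steps.* Choose lines $q,q'$, a set $I$ of registers, and maps $\chi_1,\dots,\chi_d$. Each $\chi_i$ is one of $r\mapsto0$, $r\mapsto1$, $r\mapsto r$ and $r\mapsto1-r$. Take all triples

$$
\big((q,i,x),(q',i,x'),z\big)\quad\text{with }x'=x\text{ if }i\notin I,\text{ and }\mathbf 1\{z\ne0\}=\chi_i(x').
$$

These triples lead from $(q,r)$ to exactly those $(q',r')$ that agree with $r$ outside $I$ and satisfy $\sum_i\chi_i(r_i')=d/2$. Indeed, the mass of $\{z\ne0\}$ is $\frac1d\sum_i\chi_i(r'_i)$, and it can be divided freely between $z=1$ and $z=2$.

Suppose that at most three registers take part in the equation. Give $d/2-1$ of the others the constant map $1$, and the rest the constant map $0$. One step can then overwrite any set of registers, subject to any one of the following equations in distinct registers:

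$$
r_i'=1,\qquad r_i'=r_a',\qquad r_i'=r_a'+r_b'.
$$

*Instructions.* Let $a,b$ be scratch registers.

- To halve $r_i$, overwrite $r_a,r_b$ subject to $r_a+r_b=r_i$, test $r_a=r_b$, and copy $r_a$ to $r_i$. This increments the counter. A wrong split has no successor at the test.
- To double $r_i$, copy it to $r_a$ and to $r_b$, and overwrite it by their sum. This decrements a positive counter. For a zero counter the last step is impossible.
- To branch, put the test $r_i=1$ in $E_0$ and the first step of the doubling routine in $E_1$. Exactly one of the two alternatives can be completed.

All other steps, including those below, go in $E_0$. Each line starts at most one step in each $E_e$, so different steps cannot be mixed.

*Start and end.* From $c_0$, allow all triples $(c_0,(q_0,i,1),z)$, where $q_0$ is the first line. They distribute the mass arbitrarily among the registers. Next, for each set of $d/2$ registers in turn, include a step that changes only the line and has $z\ne0$ exactly on that set. It tests that the set has mass $1/2$. Only the uniform distribution passes all these tests, and it represents $r=(1,\dots,1)$.

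Then overwrite $r_1$, using $z=2$ exactly on the triples with $i=1$ and $x'=1$, and $z\in\{0,1\}$ freely on the others. This loads $r_1=2^{-k}$.

From every symbol of the accepting line, allow a move to $c_1$ with any $z$. The rejecting line and $c_1$ have no outgoing triples.

Every run follows the computation of the machine, apart from wrong guesses, which end within a bounded number of steps. The system therefore accepts if the machine accepts, and rejects if the machine rejects. ∎

## Appendix E: Proof of Theorem 7

The proof of Proposition 1 applies with $g$ independent of its first argument and with both detectors treated like Detector 2. It shows that $(\theta,\theta)$ lies in the region if and only if there are binary maps $f,g$ such that, for $h=0,1$,

$$
f(\pi)=f(\pi_h),\ g(\rho)=g(\rho_h)\ \Rightarrow\ \min_QD(Q\|P^{1-h})\ge\theta .\tag{12}
$$

Here $Q$ has marginals $(\pi,\rho,\sigma_h)$.

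Take $\mathcal X=\{0,1\}$, $\mathcal X'=\{0,1,v_0,v_1\}$ and $\mathcal Y=\{0,1,2\}$. Under $P_0^h$, let $X=h$ and $X'=v_h$. Let $Y=2$ for $h=0$, and $Y\sim\mathrm{Bern}(s)$ for $h=1$. Put

$$
T_0=\{(0,0,2),(1,1,2),(1,v_0,2),(0,v_1,2)\},\qquad T_1=\{(0,0,0),(1,1,0),(1,0,1)\}.
$$

With $L=\log(1/\epsilon)$ and $U$ uniform on the whole alphabet, define

$$
P^h=(1-\epsilon-e^{-L^2})P_0^h+\epsilon\,\mathrm{Unif}(T_{1-h})+e^{-L^2}U .
$$

These sources are regular for small $\epsilon>0$.

Let $\kappa_h(\pi,\rho)$ be the least mass outside $T_h$ of a coupling of $\pi$, $\rho$ and the $Y$-marginal of $P_0^h$. The $Y$-marginals of $P_0^0$ and $P_0^1$ have disjoint supports. As in (9), for fixed $s\in(0,1)$ the minimum in (12) is therefore $L^2\kappa_h(\pi,\rho)+O(L)$. This holds uniformly, and remains true if $\pi$ and $\rho$ are moved by $O(\epsilon)$. Take $\theta=L^{3/2}$ and $\epsilon$ small.

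*The case $1/s\in\mathbb N$.* Suppose that (12) holds, and normalize $f(\pi_0)=g(\rho_0)=0$. The last two triples of $T_0$ force $f(\pi_1)=f(\delta_1)=g(\rho_1)=1$. The first triple forces $g(\mathrm{Bern}(0))=1$. For $p+s\le1$, the sets $T_1$ and $T_0$ give

$$
g(\mathrm{Bern}(p))=1\ \Rightarrow\ f(\mathrm{Bern}(p+s))=0\ \Rightarrow\ g(\mathrm{Bern}(p+s))=1 .
$$

After $1/s$ rounds we get $f(\delta_1)=0$, a contradiction.

*The case $1/s\notin\mathbb N$.* Take $V$ from (11) for the system of Example 1. Let $\Gamma_0=\overline V$, let $\Gamma_1$ be the complement of $V$, and put $k_h(\rho)=\min_{\pi\in\Gamma_h}\kappa_h(\pi,\rho)$.

If $\kappa_0(\pi,\rho)=\kappa_1(\pi',\rho)=0$, then $\pi=\rho=\mathrm{Bern}(p)$ and $\pi'=\mathrm{Bern}(p+s)$ for some $p$. By (11) and compactness, $\max\{k_0,k_1\}$ therefore has a positive minimum. Also $k_0(\delta_{v_0})>0$ because $\delta_1\notin\overline V$, and $k_1(\delta_{v_1})=1$.

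Set $f=0$ on $V$ and $f=1$ elsewhere. Set $g(\rho_h)=h$, and let $g(\rho)$ maximize $k_h(\rho)$ over $h$ at all other $\rho$. For small $\epsilon$ we have $f(\pi_h)=h$. The minimum in (12) is then at least $\lambda L^2-O(L)$ for some $\lambda>0$, so (12) holds.

Thus $(L^{3/2},L^{3/2})$ lies in the region for all small $\epsilon$ exactly when $1/s\notin\mathbb N$. By (W), the region has no finite-letter formula. ∎
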